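# Capacity and Achievable Rates of Strongly Coupled Optical Channels with Many Spatial Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information rates of space-division multiplexing (SDM) are bounded without a perturbation approximation. The model is the strongly coupled Manakov equation with $S$ spatial modes, ideal distributed amplification, periodic frames, and a receiver that observes the whole field. If the field is confined to the launch band, then the capacity per complex-alphabet channel converges to $\log(1+\mathrm{SNR})$ as $S\to\infty$. This holds for every fixed dispersion, nonlinear coefficient, and $\mathrm{SNR}\ge1$, uniformly in the frame length. If the spectrum broadens freely, then the same limiting rate is achievable per unit of launch bandwidth, uniformly over frames of at least $2S$ symbols. Here normal dispersion permits any fixed nonlinear coefficient. For anomalous dispersion we require the coefficient to tend to zero with $S$, however slowly.

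## I. Introduction

The spectral efficiency of discretized fiber models is at most $\log(1+\mathrm{SNR})$ per complex-alphabet channel [1], [2]. A basic question for SDM is whether adding modes moves the capacity toward this bound or away from it.

Existing answers use perturbation models that treat other wavelength channels as interference. García-Gómez and Kramer [3] derive a correlated rotation-and-additive noise (CRAN) model with $4S(S+1)$ hidden processes and compute rates for $S=2$. In [4] they obtain rates that grow at least as $S^{1/3}$. The scaling of the interference is also studied in [5], [6]. According to [6], the nonlinear coefficient $\gamma\kappa$ ranges from constant to order $1/S$, depending on the fiber design, and the perturbative rate per mode improves with $S$ if $\gamma\kappa$ decays faster than $S^{-1/2}$. Without perturbation, the scalar split-step model has a high-power lower bound with pre-log $1/2$ at fixed frame length [7].

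We show that the upper bound is the many-mode limit of the capacity for strong coupling, a band-limited field, and joint reception of all wavelengths. The total capacity thus grows linearly in $S$ with the slope of a linear fiber, even if $\gamma\kappa$ is constant. We also achieve this slope for the untruncated propagation equation, provided that $\gamma\kappa\to0$ when the dispersion is anomalous. The frame length may tend to infinity before $S$ does.

The reason is that the Kerr term is a single scalar potential shared by all modes, so that they also share the cost of not knowing it. This resembles noncoherent block fading [8], [9], with the number of modes in the role of the coherence time. A fading interpretation of the scalar fiber appears in [7].

*Notation:* Logarithms are natural. Primes denote derivatives in $t$, and integrals without limits are over one period in $t$. We write $A^\dagger$ for the conjugate transpose and $\preceq$ for the semidefinite order. CSCG means circularly-symmetric complex Gaussian. The letter $c$ denotes absolute constants that may change from line to line.

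## II. Channel Models

Consider $M=2S$ complex-alphabet channels with strong coupling [10], [11] and ideal distributed amplification, as in [3, Eq. (3)]. Let $\mathcal L$ be the fiber length, $\mathcal B$ the total launch bandwidth, and $N_{\rm ASE}$ the accumulated noise spectral density. We measure distance, time, and power in units of $\mathcal L$, $1/\mathcal B$, and $N_{\rm ASE}\mathcal B$, and define

$$\beta=\beta_2\mathcal B^2\mathcal L,\qquad \eta=\gamma\kappa N_{\rm ASE}\mathcal B\mathcal L\ge0,\qquad b=\mathcal B_{\rm ASE}/\mathcal B\ge1 .$$

As in [1], [2], one channel use is a periodic frame. The period is $n$, where $n$ and $bn$ are odd integers. Let $e_k(t)=n^{-1/2}e^{j2\pi kt/n}$, let $\mathcal H$ be the span of the $e_k$ with $|k|<n/2$, and let $\Pi$ project onto $\mathcal H$. The noise is

$$\mathbf W(z,t)=\sum_{|k|<bn/2}e_k(t)\,\mathbf B_k(z)$$

where the $\mathbf B_k$ are independent circular Brownian motions in $\mathbb C^M$ with covariance $zI$.

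The input $\mathbf x=\mathbf u(0,\cdot)\in\mathcal H^M$ satisfies $\mathbb E\int\|\mathbf x\|^2\le nMP$, so that $P=\mathrm{SNR}$. The output is $\mathbf y=\mathbf u(1,\cdot)$. We study two models.

*Waveform Channel:* the spectrum broadens freely and

$$d\mathbf u=\Big(-j\tfrac{\beta}{2}\mathbf u''+jV\mathbf u\Big)dz+d\mathbf W,\qquad V=\eta\|\mathbf u\|^2. \tag{1}$$

*Band-Limited Channel:* we set $b=1$ and replace $V\mathbf u$ in (1) by $\Pi(V\mathbf u)$. This is the multimode version of the model in [2]. Its capacity per complex-alphabet channel is $C=\sup I(\mathbf x;\mathbf y)/(nM)$.

In both models, $R_G$ denotes $I(\mathbf x;\mathbf y)/(nM)$ when the coordinates of $\mathbf x$ are independent CSCG with variance $P$. All lower bounds use this input. The field is then stationary in $t$, and Itô's formula gives $\mathbb E\|\mathbf u(z,t)\|^2=MP_z$ with $P_z=P+bz$. Define

$$p=P+b,\qquad \phi=\eta p .$$

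Thus $\phi$ is the nonlinear phase associated with the received power of *one* complex-alphabet channel.

Equation (1) has unique local solutions that are smooth in $t$, since $H^1$ is an algebra. The usual Itô estimates for the energy and the Hamiltonian, together with the Gagliardo–Nirenberg inequality, show that the solutions are global and that $\sup_z\|\mathbf u\|_{H^1}$ has all moments; see [12] for the method. These estimates depend on $n$. We use them only to know that the quantities below are finite and that stochastic integrals have zero mean.

## III. Capacity and Achievable Rates

**Theorem 1.** For all $n$, $M$, $\beta$, $\eta$, and $P>0$, the band-limited channel satisfies

$$\log(1+P)-\phi\sqrt{2P}\le R_G\le C\le\log(1+P). \tag{2}$$

If $P\ge1$, then also

$$R_G\ge\log(1+P)-c\,\delta\log^3(MP),\qquad \delta=\frac{1+|\beta|}{M}+\Big(\frac{\phi^2}{M}\Big)^{1/3}. \tag{3}$$

**Theorem 2.** There is an absolute constant $\phi_0>0$ with the following property. Consider the waveform channel with $n\ge M$, and assume $\phi\le\phi_0$ if $\beta<0$. Define

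$$\mu=\begin{cases}1+b\beta+\sqrt{\beta\phi},&\beta\ge0\\ 1+b|\beta|+\phi M,&\beta<0\end{cases}\qquad\qquad \theta=\frac{p^{3/2}\mu}{M}.$$

If $\theta\le1/16$, then

$$R_G\ge\log(1+P)-c\,\theta^{1/4}. \tag{4}$$

Fix $\beta$, $b$, $\eta$, and $P\ge1$, and let $S\to\infty$. The standard deviation $\eta P\sqrt M$ of the launched potential diverges when $\eta>0$. Nevertheless, the gap in (3) vanishes, and so does the gap in (4) for $\beta\ge0$. For $\beta<0$ the gap in (4) vanishes if $\eta\to0$ at any speed, and a sufficiently small fixed $\eta$ still gives a total rate that is linear in $S$.

The SNR may also grow with $S$. Substituting into (3) and (4) gives the following.

**Corollary.** Let $\beta$ and $b$ be bounded, let $\eta=O(S^{-\alpha})$ with $0\le\alpha\le1$, and let $1\le P=O(S^{a})$. Then $R_G\ge\log(1+P)-o(1)$, uniformly in $n\ge M$, in each of these cases:

- the band-limited channel with $a<\alpha+1/2$;
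- the waveform channel with $\beta\ge0$ and $a<\min\{2/3,(2+\alpha)/4\}$;
- the waveform channel with $\beta<0$ and $a<2\alpha/5$.

Section IV proves Theorem 1. Sections V and VI prove Theorem 2.

## IV. Band-Limited Channel

The noise-free flow is Hamiltonian and preserves energy. The upper bound in (2) is therefore that of [1], [2]; see [1, Sec. V.B] for several modes. The same two properties show that an isotropic Gaussian density solves the Fokker–Planck equation. Hence $\mathbf u(z)$ has independent CSCG coordinates with variance $P_z$, and $\operatorname{Var}V(z,t)\le M\phi^2$.

### A. One Hidden Field

The potential $V(z,\cdot)$ lies in the space $\mathcal V$ of real trigonometric polynomials of degree less than $n$. Choose an orthonormal basis $a_1,\dots,a_{2n-1}$ of $\mathcal V$, and let $T_i=\Pi a_i\Pi$ on $\mathcal H$. Then $\Pi(V\mathbf u)=\sum_iV_iT_i\mathbf u$ with $V_i=\int a_iV$, and

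$$\sum_iT_i^2=I,\qquad \sum_i(\operatorname{tr}T_i)\,T_i=I,\qquad \big[\operatorname{tr}T_iT_{l}\big]_{i,l}\preceq I. \tag{5}$$

To verify (5), change to the basis $e_k$, $|k|<n$. Each $\Pi e_k\Pi$ is $n^{-1/2}$ times a truncated frequency shift, and every frequency survives exactly $n$ of these shifts. The operators are mutually orthogonal with squared Frobenius norms $1-|k|/n$, and only $k=0$ has a nonzero trace.

**Lemma 1.** Let $\sigma>0$, and let $\mathcal K\subset L^2([0,1];\mathcal V)$ be a subspace of dimension $d$. Then

$$\log(1+P)-R_G\le P\sigma^2+\frac{d}{2nM}\log\Big(1+\frac{nM\phi^2}{d\sigma^2}\Big)+\frac{\mathbb E\operatorname{dist}(V-\mathbb EV,\mathcal K)^2}{2nM\sigma^2} \tag{6}$$

where the middle term is zero for $d=0$.

*Proof.* Introduce observations $dO_i=V_i\,dz+\sigma\,d\tilde B_i$, where the $\tilde B_i$ are new independent standard real Brownian motions. Solve the linear Itô equation

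$$d\hat{\mathbf u}=\Big(-j\tfrac\beta2\hat{\mathbf u}''-\tfrac{\sigma^2}{2}\hat{\mathbf u}\Big)dz+j\sum_iT_i\hat{\mathbf u}\,dO_i,\qquad\hat{\mathbf u}(0)=\mathbf x .$$

The solution is a function of $(\mathbf x,O)$, and its energy is constant by (5). The dispersion and potential terms cancel in $d\int\hat{\mathbf u}^\dagger\mathbf u$. Therefore $\mathbb E\int\hat{\mathbf u}(1)^\dagger\mathbf y=e^{-\sigma^2/2}nMP$ and

$$\mathbb E\int\big\|\mathbf y-e^{-\sigma^2/2}\hat{\mathbf u}(1)\big\|^2=nM\big(1+P-Pe^{-\sigma^2}\big)\le nM(1+P\sigma^2).$$

Since $\mathbf y$ is Gaussian, the maximum-entropy bound gives

$$I(\mathbf x,O;\mathbf y)\ge nM\big(\log(1+P)-P\sigma^2\big).$$

The Markov chain $(\mathbf x,\mathbf y)-V-O$ gives $I(\mathbf x;\mathbf y)\ge I(\mathbf x,O;\mathbf y)-I(V;O)$.

Expand $V$ in an orthonormal basis whose first $d$ elements span $\mathcal K$, and let $s_l$ be the variances of the coefficients. Then $I(V;O)\le\frac12\sum_l\log(1+s_l/\sigma^2)$ and $\sum_ls_l\le nM\phi^2$. Apply concavity to the first $d$ terms and $\log(1+x)\le x$ to the others. ∎

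For $\phi>0$, the choice $d=0$ and $\sigma^2=\phi/\sqrt{2P}$ proves (2). For $\phi=0$ the channel is linear. To prove (3), we approximate $V$ by piecewise polynomials in $z$.

### B. Statistics of the Potential

The normalized field $\mathbf v=\mathbf u/\sqrt{P_z}$ is standard CSCG for every $z$. In this subsection $\|F\|_2$ is the $L^2$ norm under that law. For Hermitian $T$, let $\mathcal R(T)F$ be the derivative of $F(e^{jsT}\mathbf v)$ at $s=0$. Define

$$\zeta_i=\int\mathbf v^\dagger T_i\mathbf v-M\operatorname{tr}T_i,\qquad \mathcal Q=\sum_i\zeta_i\mathcal R(T_i),\qquad \mathcal A_z=\mathcal R\big(-\tfrac\beta2\partial_t^2\big)+\eta P_z\mathcal Q .$$

By (5), the subtracted means contribute only a global phase rotation. On functions that are invariant under this rotation, the generator of $\mathbf v$ is thus $\mathcal A_z-\mathcal N/(2P_z)$. Here $\mathcal N$ is the Ornstein–Uhlenbeck number operator, which multiplies the Hermite component of degree $k$ by $k$. The operator $\mathcal A_z$ preserves phase invariance and raises degrees by at most two.

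**Lemma 2.** Let $\lambda=|\beta|+\phi\sqrt M$. There is an absolute constant $c_1\ge1$ such that every polynomial $F$ of degree at most $N$ satisfies

$$\|\mathcal QF\|_2\le c_1N^2\sqrt M\,\|F\|_2,\qquad \|\mathcal A_zF\|_2\le c_1N^2\lambda\|F\|_2 .$$

*Proof.* Use real standard Gaussian coordinates. A Hermite component of degree $k\ge1$ is $F=I_k(f)$ for a symmetric tensor $f$, and $\|F\|_2^2=k!\,|f|^2$. The operator $\mathcal R(T)$ preserves the degree and is a sum of $k$ terms, each acting on one index of $f$. Hence the dispersion term has norm at most $k\pi^2|\beta|/2$. By (5), the polynomials $F_i=\mathcal R(T_i)F=I_k(f_i)$ satisfy

$$\sum_i\|F_i\|_2^2\le k^2\|F\|_2^2.$$

Let $\hat T_i$ be the real symmetric matrix of $T_i$ acting on $\mathcal H^M$, so that $\zeta_i=\frac12I_2(\hat T_i)$. The product formula [13, Sec. 1.1] reads

$$\zeta_iF_i=\tfrac12I_{k+2}(\hat T_i\otimes f_i)+kI_k(\hat T_if_i)+(\text{a component of degree }k-2).$$

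Here $\hat T_if_i$ acts on one index, and the tensors are symmetrized, which does not increase their norms.

By (5), the Gram matrix of the $\hat T_i$ is at most $2MI$. The component of $\mathcal QF$ of degree $k+2$ therefore has squared norm at most $\frac M2(k+2)(k+1)k^2\|F\|_2^2$. Since $\sum_i\hat T_i^2=I$, the component of degree $k$ has norm at most $k^2\|F\|_2$.

Finally, $\mathcal Q$ differentiates along a Hamiltonian vector field that is tangent to spheres. It is thus skew-symmetric, and its lowering part is minus the adjoint of its raising part. Summing over the orthogonal degrees proves the lemma. ∎

### C. Proof of the Bound (3)

We may assume $\delta\le1$, since otherwise (3) is trivial for large $c$. Then $\max\{1,\lambda\}\le\delta M$. Set

$$r=\lceil\log_2(MP)\rceil,\qquad K=\lceil8c_1r\delta M\rceil,\qquad\sigma^2=\delta/P$$

and divide $[0,1]$ into $K$ equal intervals.

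Fix $t$ and an interval with left endpoint $z_0$. Let $\zeta=\|\mathbf v(t)\|^2-M$, so that $V-\mathbb EV=\eta P_z\zeta$ and $\|\zeta\|_2=\sqrt M$. Write $\mathcal A=\mathcal A_{z_0}$. Lemma 2 gives $\|\mathcal A^i\zeta\|_2\le(4c_1\lambda)^i(i!)^2\sqrt M$, and hence

$$\frac{h^i}{i!}\|\mathcal A^i\zeta\|_2\le2^{-i}\sqrt M,\qquad 0\le h\le1/K,\quad i\le r .$$

The polynomial $G_h=\sum_{i<r}h^i\mathcal A^i\zeta/i!$ thus has degree at most $2r$ and norm at most $2\sqrt M$.

Apply Itô's formula to $s\mapsto G_{z-s}(\mathbf v(s))$ on $[z_0,z]$. The drift is

$$\frac{(z-s)^{r-1}}{(r-1)!}\mathcal A^r\zeta+\eta(s-z_0)\mathcal QG_{z-s}-\frac{\mathcal NG_{z-s}}{2P_s}.$$

The integrals of these three terms have norms at most $2^{-r}\sqrt M$, $r\sqrt M/(PK)$, and $2r\sqrt M/(PK)$. The martingale term has variance

$$\int_{z_0}^z P_s^{-1}\,\mathbb E[G_{z-s}\,\mathcal NG_{z-s}]\,ds\le\frac{8rM}{PK}.$$

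Since $r\le PK$, we obtain

$$\mathbb E\big|\zeta(\mathbf v(z))-G_{z-z_0}(\mathbf v(z_0))\big|^2\le cM\Big(4^{-r}+\frac r{PK}\Big)\le\frac{c}{P\delta}. \tag{7}$$

The approximation $\eta P_zG_{z-z_0}(\mathbf v(z_0))$ is a polynomial of degree at most $r$ in $z$. As a function of $t$ it belongs to $\mathcal V$, because $\zeta=\sum_ia_i(t)\zeta_i$. Let $\mathcal K$ be the space of such piecewise polynomials, so that $d=(2n-1)(r+1)K$. Now (6) and (7) give

$$\log(1+P)-R_G\le\delta+c\,r^2\delta\log(1+M^3P)+\frac{c\,\phi^2}{M\delta^2}\le c\,r^3\delta .$$

This proves Theorem 1. ∎

## V. Coherency-Matrix Receiver

For the waveform channel, the field is no longer Gaussian and $V$ is not band-limited. We use a conservation law instead. The matrix $U=\mathbf u\mathbf u^\dagger$ satisfies

$$dU=(J'+bI)\,dz+d\mathbf W\,\mathbf u^\dagger+\mathbf u\,d\mathbf W^\dagger,\qquad J=-j\tfrac\beta2\big(\mathbf u'\mathbf u^\dagger-\mathbf u\mathbf u'^\dagger\big). \tag{8}$$

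The potential has cancelled. Our receiver measures only windowed coherency matrices $Q(z)=\int wU$ at $z=1$. These are generalized Stokes parameters, as used for direct detection in [14].

For any window $0\le w\le1$, the martingale part of $Q$ is

$$dZ=\sum_k\big(d\mathbf B_k\,\mathbf q_k^\dagger+\mathbf q_k\,d\mathbf B_k^\dagger\big),\qquad\mathbf q_k=\int w\,\mathbf u\,e_k^* .$$

Bessel's inequality gives $\tilde Q:=\sum_k\mathbf q_k\mathbf q_k^\dagger\preceq Q$. For any matrix $A$, the Itô rule is

$$dZ\,A\,dZ=\big(\operatorname{tr}(A\tilde Q)\,I+\operatorname{tr}(A)\,\tilde Q\big)dz. \tag{9}$$

We measure spectral broadening by

$$\Omega^2=\sup_{0\le z\le1}\frac{\mathbb E\|\mathbf u'(z,t)\|^2}{Mp}.$$

### A. Rate of One Window

**Lemma 3.** Let $0<\epsilon\le1/2$ and $1\le m\le\epsilon M$, and let $0<w\le1$ be smooth. Let $f_1,\dots,f_m\in\mathcal H$ be orthonormal, and suppose $\int|f|^2/w\le(1+\epsilon)\int|f|^2$ on their span. Let $X$ be the $M\times m$ matrix with columns $\int\mathbf xf_i^*$. Then

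$$\frac{I(X;Q(1))}{mM}\ge\log(1+P)-5\epsilon-\frac{p}{\epsilon M}\int w-\frac{p\beta^2\Omega^2}{4\epsilon m}\int\frac{w'^2}{w}. \tag{10}$$

*Proof.* The column space of $X$ is uniformly distributed. Let $E$ be an $M\times m$ orthonormal basis of it, and define

$$\tau(z)=M\big(\epsilon+(1+\epsilon)(1-z)\big),\qquad \Sigma=\tau I+Q,\qquad G=\Sigma^{-1},$$

$$\Lambda(z)=-\log\det(\tau E^\dagger GE).$$

*Decoding metric.* The span of $m$ independent CSCG vectors with covariance $\Sigma$ has density

$$\det(\Sigma)^{-m}\det(E^\dagger\Sigma^{-1}E)^{-M}$$

with respect to the uniform law. This is the complex form of the angular Gaussian law [15]. It follows by writing the matrix of vectors as $EA$ and integrating over $A$ with Jacobian $|\det A|^{2(M-m)}$.

Use this density at $z=1$ as a mismatched posterior. Nonnegativity of divergence gives

$$I(X;Q(1))\ge M\,\mathbb E\Lambda(1)-m\,\mathbb E\log\det\Big(I+\frac{Q(1)}{\epsilon M}\Big)\ge M\,\mathbb E\Lambda(1)-\frac{mp}{\epsilon}\int w. \tag{11}$$

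*Propagation.* Let $\Sigma_\perp$ be the compression of $\Sigma$ to the orthogonal complement of $E$. Let $G_\perp$ be its inverse, extended by zero. Block inversion gives

$$\Lambda=\log\det\Sigma-\log\det\Sigma_\perp-m\log\tau .$$

It also shows that $\Delta=G-G_\perp$ satisfies $0\preceq\Delta\preceq G\preceq I/\tau$ and $\operatorname{tr}(\Delta\Sigma)=m$. In particular, $\partial\Lambda/\partial\tau=-\operatorname{tr}(\Delta Q)/\tau$.

Put $\nu=b\int w$. By (8) and (9), the drift of $\Lambda$ is

$$\frac{(1+\epsilon)M}{\tau}\operatorname{tr}(\Delta Q)-\operatorname{tr}G\,\operatorname{tr}(\Delta\tilde Q)+\operatorname{tr}\Delta\,\big(\nu-\operatorname{tr}(G_\perp\tilde Q)\big)-\int w'\operatorname{tr}(\Delta J).$$

The second term is at least $-(M/\tau)\operatorname{tr}(\Delta Q)$. The third term is nonnegative: Cauchy–Schwarz gives $\mathbf q_k\mathbf q_k^\dagger\preceq(\int w/n)\,\Sigma$, and therefore

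$$\operatorname{tr}(G_\perp\tilde Q)\le\sum_k\mathbf q_k^\dagger G\mathbf q_k\le\nu.$$

The modulus of the last term is at most

$$|\beta|\int|w'|\,|\mathbf u^\dagger\Delta\mathbf u'|\le\frac{\epsilon M}{\tau}\operatorname{tr}(\Delta Q)+\frac{\beta^2}{4\epsilon M}\int\frac{w'^2}{w}\|\mathbf u'\|^2 .$$

The terms with $\operatorname{tr}(\Delta Q)$ cancel, and we obtain

$$\mathbb E\Lambda(1)\ge\mathbb E\Lambda(0)-\frac{p\beta^2\Omega^2}{4\epsilon}\int\frac{w'^2}{w}. \tag{12}$$

*Initial value.* The assumption on the $f_i$ and Cauchy–Schwarz give $XX^\dagger\preceq(1+\epsilon)Q(0)$. Hence

$$\Lambda(0)\ge\log\det\Big(I+\frac{X^\dagger X}{(1+\epsilon)(1+2\epsilon)M}\Big).$$

The variable $\det(X^\dagger X/P)$ is a product of independent gamma variables with shapes $M,\dots,M-m+1$. Each has expected logarithm at least $\log(M-m)$. Minkowski's determinant inequality and the convexity of $\log(1+e^x)$ now give

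$$\frac{\mathbb E\Lambda(0)}m\ge\log\Big(1+\frac{(1-\epsilon)P}{(1+\epsilon)(1+2\epsilon)}\Big)\ge\log(1+P)-5\epsilon .$$

Combining this with (11) and (12) proves (10). ∎

### B. Rate of a Frame

We need the following bound, which is proved in Section VI.

**Lemma 4.** If $\beta>0$, then $\Omega\le2b+\sqrt{\phi/\beta}$. If $\beta<0$, $n\ge M$, and $\phi\le\phi_0$, then $\Omega\le4b+c\,\phi M/|\beta|$.

Thus $|\beta|\Omega\le c\mu$ under the assumptions of Theorem 2, including for $\beta=0$.

*Proof of Theorem 2.* Choose

$$\epsilon=\theta^{1/4},\qquad\ell=\epsilon^2M/p,\qquad m=\lfloor\epsilon\ell\rfloor$$

and note that $\epsilon\ell=\mu\sqrt p/\epsilon\ge2$. Form $\lfloor n/(m+1)\rfloor$ disjoint blocks of $m+1$ consecutive integer times. For a block with center $t_0$, set

$$g(t)=\frac n{2\pi}\big(e^{j2\pi(t-t_0)/n}-1\big),\qquad w=\frac1{1+|g|^2/\ell^2}.$$

We have $|g'|=1$ and $\frac2\pi|t-t_0|\le|g|\le|t-t_0|$ for $|t-t_0|\le n/2$. It follows that $\int w\le5\ell$, $|w'|\le w/\ell$, and $\int w'^2/w\le5/\ell$.

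Consider the functions $f\in\mathcal H$ whose integer samples vanish outside the block and whose highest Fourier coefficient is zero. They form a space of dimension at least $m$. For such $f$ we also have $gf\in\mathcal H$. Sampling is an isometry on $\mathcal H$, so

$$\int|gf|^2=\sum_{k=1}^n|g(k)f(k)|^2\le\frac{m^2}4\int|f|^2 .$$

Lemma 3 therefore applies. The last two terms of (10) are at most $5\epsilon$ and $cp\mu^2/(\epsilon\ell)^2=c\epsilon^2$.

Different blocks use orthogonal functions, so their matrices $X$ are independent. Thus $I(\mathbf x;\mathbf y)$ is at least the sum of the block informations. The unused dimensions reduce the rate by at most

$$\Big(\frac1{m+1}+\frac{m+1}{n}\Big)\log(1+P)\le\Big(\frac\epsilon{\sqrt p}+\frac{2\epsilon}{p}\Big)\log p\le3\epsilon .$$

This proves (4). ∎

## VI. Spectral Broadening

We prove Lemma 4. Let $k(z)=\mathbb E\|\mathbf u'\|^2/M$ and $q(z)=\mathbb E\|\mathbf u\|^4/M$. Itô's formula for the Hamiltonian gives

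$$\beta k+\eta q=\beta k_0+\eta(M+1)P_z^2 \tag{13}$$

where $k_0(z)\le\frac{\pi^2}3(P+b^3z)\le4b^2p$ is the value of $k(z)$ for $\eta=0$.

*Normal Dispersion:* Jensen's inequality gives $q\ge MP_z^2$. Hence $k\le4b^2p+\eta p^2/\beta$, which proves the first claim.

*Anomalous Dispersion:* the Hamiltonian is now indefinite, and conservation alone permits the energy of a long frame to collect in one soliton. We use instead that collecting energy requires transport, which in turn requires bandwidth. The approach was suggested by the HWI inequality [16] and by the cubic increment identities for Burgers' equation [17]. It uses no result from those papers.

### A. Transport Estimates

For random Hermitian matrix functions of $t$, define

$$\langle A\rangle=\frac1{nM}\,\mathbb E\int\operatorname{tr}A,\qquad\|A\|_s=\langle|A|^s\rangle^{1/s}.$$

These norms increase with $s$, satisfy Hölder's inequality, and are translation invariant. Write

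$$\mathsf A_hA(t)=\frac1h\int_t^{t+h}A,\qquad \mathsf D_hA(t)=A(t+h)-A(t).$$

By (8), we have

$$U=\Big(\int_0^zJ\,ds\Big)'+P_zI+\xi,\qquad \xi=U(0)-PI+\int_0^z\big(d\mathbf W\,\mathbf u^\dagger+\mathbf u\,d\mathbf W^\dagger\big).$$

The process $\xi$ is a zero-mean martingale in $z$. Consider the mean squared Frobenius norm of any Fourier coefficient $\int\xi e_l^*$. The initial term contributes at most $M^2P^2$. By Bessel's inequality, the stochastic integral contributes at most $2M^2\int_0^zP_s\,ds\le M^2(P_z^2-P^2)$. Parseval's identity thus gives, for any real periodic kernel $g$,

$$\|g*\xi\|_2^2\le MP_z^2\int g^2. \tag{14}$$

Since $n\ge M$, we can choose $L=n2^{-i}\in[M,2M)$ with an integer $i\ge0$. Let $R=P_zI+\mathsf A_L\xi$, and define the periodic matrix function $F$ by

$$F'=U-R,\qquad\int F=0 .$$

Set $f=\sup_z\|F\|_2$ and $\Gamma=\sup_z\langle F^2U\rangle$. Note that $\operatorname{tr}(F^2U)=\|F\mathbf u\|^2$.

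By (14), $\|R\|_2^2\le2P_z^2$. Integration by parts gives

$$q=\langle U^2\rangle=\langle UR\rangle-\langle U'F\rangle\le\frac q2+P_z^2+2\sqrt{\Gamma k}.$$

Substituting into (13) gives $|\beta|k\le|\beta|k_0+4\eta\sqrt{\Gamma k}$, and hence

$$|\beta|\Omega\le2b|\beta|+4\eta\sqrt{\Gamma/p}. \tag{15}$$

Next, $F$ is obtained by subtracting the time average from

$$\int_0^zJ\,ds-\int_0^L(1-s/L)\,\xi(z,t+s)\,ds .$$

The second term is a martingale in $z$, with squared norm at most $M^2p^2$ by (14). Moreover, $|\langle FJ\rangle|\le|\beta|\sqrt{\Gamma k}$. Itô's formula for $\|F\|_2^2$ therefore gives

$$f^2\le M^2p^2+2|\beta|\Omega\sqrt{p\Gamma}. \tag{16}$$

We show below that

$$\Gamma\le c\,(pf^2+M^2p^3). \tag{17}$$

Inequalities (16) and (17) imply $\sqrt\Gamma\le c\,p^{3/2}(M+|\beta|\Omega)$. Then (15) becomes

$$|\beta|\Omega\le2b|\beta|+c_2\,\phi\,(M+|\beta|\Omega)$$

for an absolute constant $c_2$. Lemma 4 follows with $\phi_0=1/(2c_2)$.

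### B. Proof of the Bound (17)

Define the finite quantities

$$\Theta=\sup_z\sup_{0<h\le n}\frac{\|\mathsf D_hF\|_3^3}{h},\qquad x_h=\sup_z\|\mathsf A_h\xi\|_6,\qquad\rho=M^{1/3}p+\Theta^{1/6}.$$

*Step 1: Averages of $\xi$.* We claim that

$$h^{1/3}x_h\le c\,(M/h)^{1/6}\rho,\qquad L\le h\le n. \tag{18}$$

For a unit vector $\mathbf a$, the quadratic form $h\,\mathbf a^\dagger(\mathsf A_h\xi(0))\mathbf a$ is distributed as $P\sum_i\lambda_i(|g_i|^2-1)$. Here the $g_i$ are independent standard CSCG, $0\le\lambda_i\le1$, and $\sum_i\lambda_i=h$. By Bernstein's inequality, its modulus exceeds $cP(\sqrt{hs}+s)$ with probability at most $2e^{-s}$. A union bound over a $1/4$-net of at most $9^{2M}$ unit vectors controls the operator norm. Since $h\ge M$, this gives

$$\|\mathsf A_h\xi(0)\|_6\le cP\sqrt{M/h}.$$

The remaining part of $h\mathsf A_h\xi$ is the martingale $Z$ in (9), with $w$ the indicator of $[t,t+h]$. The drift of $\operatorname{tr}Z^6$ is

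$$6\sum_{i=0}^4\operatorname{tr}(Z^i)\operatorname{tr}(Z^{4-i}\tilde Q),\qquad\tilde Q\preceq h\mathsf A_hU.$$

Hölder's inequality gives $\frac{d}{dz}\|Z\|_6^6\le30Mh\|Z\|_6^4\|\mathsf A_hU\|_3$. Hence $\|Z\|_6^2\le10Mh\sup_z\|\mathsf A_hU\|_3$.

Now use $\mathsf A_hU=\mathsf D_hF/h+P_zI+\mathsf A_L\mathsf A_h\xi$ and $p\ge1$ to obtain

$$x_h^2\le c\,\frac Mh\big(p^2+h^{-2/3}\Theta^{1/3}+x_h\big).$$

The last term can be absorbed because $M/h\le1\le p$. This proves (18).

*Step 2: A quadratic estimate.* Let $\bar F$ and $\bar R$ be any averages of time translates of $F$ and $R$, respectively. We claim that

$$\langle\bar F^2\bar R\rangle\le pf^2+cf\Theta^{1/3}\rho. \tag{19}$$

Write $\bar R=P_zI+\mathsf A_L\bar\xi$, where $\bar\xi$ is the corresponding average of translates of $\xi$. The first term contributes at most $pf^2$. For the second, use the telescoping identity

$$\mathsf A_L=\mathsf A_n-\frac12\sum_{h=L,2L,\dots,n/2}\mathsf D_h\mathsf A_h .$$

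Move each difference onto $\bar F^2$ and apply Hölder's inequality with exponents $2,3,6$. The term with scale $h$ is then at most $f(h\Theta)^{1/3}x_h$.

The term with $\mathsf A_n$ obeys the same bound with $h=n$. Indeed, $F=-\frac1n\int_0^n\mathsf D_hF\,dh$ gives $\|F\|_3\le(n\Theta)^{1/3}$. By (18) the sum over scales is geometric, which proves (19).

*Step 3: Cubic increments.* Fix $0<h\le n$. Let $D=\mathsf D_hF$, $\bar F=F+D/2$, and $\bar R=\mathsf A_hR$. Since $U\succeq0$, we have $D\succeq-h\bar R$. Cyclicity of the trace gives

$$\operatorname{tr}F(t+h)^3-\operatorname{tr}F(t)^3=3\operatorname{tr}(\bar F^2D)+\tfrac14\operatorname{tr}D^3 .$$

The left side integrates to zero, so

$$\langle D^3\rangle=-12\langle\bar F^2D\rangle\le12h\langle\bar F^2\bar R\rangle .$$

The negative part $D_-\succeq0$ of $D$ satisfies

$$\langle D_-^3\rangle=-\langle D_-^2D\rangle\le h\langle D_-^2\bar R\rangle\le h\big(4pf^2+2f(h\Theta)^{1/3}x_{\max\{h,L\}}\big).$$

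Since $\|D\|_3^3=\langle D^3\rangle+2\langle D_-^3\rangle$, the bounds (18) and (19) give $\Theta\le c\,(pf^2+f\Theta^{1/3}\rho)$.

Finally, $\operatorname{tr}(F^2F')$ is a derivative in $t$. Thus $\langle F^2U\rangle=\langle F^2R\rangle$, and (19) also bounds $\Gamma$. Inserting the definition of $\rho$ and using $p\ge1$, we arrive at

$$\Gamma+\Theta\le c\Big(pf^2+(pf^2)^{1/2}(M^2p^3)^{1/6}\Theta^{1/3}+(pf^2)^{1/2}\Theta^{1/2}\Big).$$

Young's inequality absorbs the powers of $\Theta$ and proves (17). ∎

## VII. Conclusions

For the band-limited, strongly coupled channel with fixed fiber parameters and $\mathrm{SNR}\ge1$, the capacity per complex-alphabet channel tends to $\log(1+\mathrm{SNR})$ as modes are added. For the waveform channel, a receiver that measures coherency matrices achieves the same limit under the conditions following Theorem 2. Both results use independent Gaussian symbols and hold for arbitrarily long frames.

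We remark that Theorem 2 is an achievability result normalized by the launch bandwidth. We prove no converse for the waveform channel. The bounds (3) and (4) need $M\gg|\beta|$, and $|\beta|\approx1.4\cdot10^3$ for the link in [3], so they do not improve the rates computed there for $S=2$. The model also omits modal dispersion and mode-dependent loss.

Two questions remain. One is whether the gap for the waveform channel vanishes with anomalous dispersion and constant $\gamma\kappa$. The other is how much of the rate survives when each receiver observes only one wavelength channel.
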